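\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Asymptotic Properties of the Kernel Estimator of Trend under Multiplicative Stochastic Volatility}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} We give a short proof of the theorems of Prakasa Rao on the consistency, the rate of convergence and the asymptotic distribution of the kernel estimator of trend in a small noise model with multiplicative stochastic volatility. A single application of It\^o's formula supplies every moment bound that is needed. The rate and the asymptotic distribution are then read off from the same identity.

\vsp
\NI{\bf Keywords and phrases:} Small noise; Trend estimation; Kernel estimator; Stochastic volatility; Lyapunov function.

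\section{Introduction}

Prakasa Rao (2024a) considered the estimation of the trend from one path of the process
\begin{equation}\label{sde}
dX_t=S(X_t)\,dt+\epsilon\,\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t,\qquad X_0=x_0,\quad 0\le t\le T,
\end{equation}
as $\epsilon\to0$. Equations with this type of volatility were investigated by Khlifa et al.\ (2016). The quantity to be estimated is $S(x_t)$, where $x_t$ is the solution for $\epsilon=0$. The main result of Prakasa Rao (2024a) is that a kernel estimator is uniformly consistent, that its mean square error is of order $\epsilon^{4(k+1)/(2k+3)}$ for smooth $S$, and that its normalized error behaves like a constant plus a stochastic integral. We prove all three assertions, as Theorems 3.1--3.3. Parts of the printed statements are false if read literally; Remarks 3.1 and 4.1 give the reading we use and show why it is needed.

The earlier proof rests on a chain of estimates. It quotes a bound for $E\sup_tX_t^2$, compares $X_t$ with $x_t$ path by path through Gronwall's lemma, and applies Doob's inequality to the result. It also needs a bound on $x_t$. The same chain is used for a linear drift in Prakasa Rao (2024b), and Marie (2019) uses the pathwise comparison for reflected equations with fractional noise.

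Our observation is that the pair $(x_t,\ (X_t-x_t)/\epsilon)$ is an It\^o process whose coefficients grow at most linearly, with constants free of $\epsilon$. Its second moment at a fixed time controls at once the size of $x_t$, the size of the volatility and the distance from $X_t$ to $x_t$. One computation therefore replaces the whole chain. No preliminary moment theorem, pathwise comparison or maximal inequality is required. Moreover, the error is decomposed once and the bias is expanded once, where the earlier proof does each twice.

The tools are classical. The estimator, the splitting of its error into three terms and the Taylor expansion of the bias go back to Kutoyants (1994), who treats $\sigma_1=\sigma_2=1$; see Mishra and Prakasa Rao (2011) for fractional noise. The discounted Lyapunov function in Lemma 2.1 is the device of the non-explosion test of Khasminskii (2012, Chapter 3). Freidlin and Wentzell (2012, Chapter 2) apply It\^o's formula to the squared deviation and then estimate the moments of $X_t$ separately. The first step of Lemma 2.2 is a crude form of the Landau--Kolmogorov inequality. We claim only the shorter route to the theorems.

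\section{Preliminaries}

We work on a filtered probability space satisfying the usual conditions. The process $W$ is a Wiener process for the filtration, $Y$ is continuous and adapted, $\sigma_1$ and $\sigma_2$ are Borel functions, $x_0\in\mathbb R$ and $0<\epsilon\le1$. The process $X$ is any continuous adapted solution of \eqref{sde}. As in Prakasa Rao (2024a), its existence is part of the model; uniqueness plays no role. We use the following conditions.

\vsp
\NI$(A_1)(i)$: $|S(y)-S(z)|\le L|y-z|$ for all $y,z$, and $|S(0)|\le M$.

\NI$(A_1)(ii)$: $\sigma_1^2(t,y)\,\sigma_2^2(t,z)\le K(1+y^2)$ for all $y,z$ and $0\le t\le T$.
\vsp

\NI The second condition holds when $\sigma_1$ has linear growth and $\sigma_2$ is bounded, which is the assumption of Prakasa Rao (2024a). Let $x_t$ solve $dx_t/dt=S(x_t)$ with initial value $x_0$, and put
\[
J(t)=S(x_t),\qquad b_t=\frac{S(X_t)-S(x_t)}{\epsilon},\qquad \gamma_t=\sigma_1(t,X_t)\sigma_2(t,Y_t).
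\]
Then \eqref{sde} becomes
\begin{equation}\label{split}
dX_t=J(t)\,dt+\epsilon\,(b_t\,dt+\gamma_t\,dW_t).
\end{equation}
The letter $C$ stands for finite constants, not always the same, which do not depend on $\epsilon$, on $t$, or on the choice of $S$ in the class under discussion.

\vsp
\NI{\bf Lemma 2.1:} {\it Under $(A_1)$, there is a constant $C=C(K,L,M,T,x_0)$ such that}
\[
J(t)^2+E b_t^2+E\gamma_t^2\le C,\qquad 0\le t\le T.
\]

\NI{\bf Proof:} Let $Z_t=(X_t-x_t)/\epsilon$ and $V_t=1+x_t^2+Z_t^2$. By $(A_1)$ we have $|J(t)|\le M+L|x_t|$, $|b_t|\le L|Z_t|$ and $\gamma_t^2\le K(1+(x_t+\epsilon Z_t)^2)\le 2KV_t$. Thus
\begin{equation}\label{growth}
J(t)^2+b_t^2+\gamma_t^2\le\kappa V_t,\qquad \kappa=2(M^2+L^2+K).
\end{equation}
Since $dx_t=J(t)\,dt$ and $dZ_t=b_t\,dt+\gamma_t\,dW_t$, It\^o's formula gives
\[
dV_t=\big(2x_tJ(t)+2Z_tb_t+\gamma_t^2\big)\,dt+2Z_t\gamma_t\,dW_t .
\]
By \eqref{growth} and $2pq\le p^2+q^2$, the drift is at most $\lambda V_t$ with $\lambda=1+\kappa$. Hence
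\[
0\le e^{-\lambda t}V_t\le 1+x_0^2+2\int_0^te^{-\lambda s}Z_s\gamma_s\,dW_s .
\]
The right side is a nonnegative local martingale, so its expectation is at most $1+x_0^2$ by Fatou's lemma. Therefore $EV_t\le(1+x_0^2)e^{\lambda T}$, and \eqref{growth} finishes the proof. \hfill$\Box$

\vsp
The next lemma is deterministic. It provides the uniformity in $S$ of the bias for smooth trends, a point left implicit in the earlier proof.

\vsp
\NI{\bf Lemma 2.2:} {\it Let $n\ge1$. Suppose that $|S|\le M$ and that $S^{(n)}$ exists and is Lipschitz with constant $L$. Then $S',\dots,S^{(n)}$ and $J^{(n)}$ are continuous and bounded by a constant depending only on $n,L,M$.}

\vsp
\NI{\bf Proof:} For every $y$, the Taylor polynomial $\sum_{j=0}^nS^{(j)}(y)u^j/j!$ is within $L$ of $S(y+u)$ for $0\le u\le1$, so it is bounded there by $M+L$. All norms on the polynomials of degree at most $n$ are equivalent, so its coefficients are bounded in terms of $n,L,M$. Since $\frac{d}{dt}g(x_t)=g'(x_t)S(x_t)$ for differentiable $g$, induction shows that $J^{(n)}(t)$ is a fixed polynomial in $S(x_t),\dots,S^{(n)}(x_t)$. \hfill$\Box$

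\section{Main Results}

Fix arbitrary positive numbers $L$ and $M$. We write $\Theta_0(L)$ for the set of functions satisfying $(A_1)(i)$ and, for $n\ge1$, $\Theta_n(L)$ for the set of functions satisfying the hypotheses of Lemma 2.2. Let $k\ge0$ be an integer. The conditions on the kernel $G$ are as follows.

\vsp
\NI$(A_2)$: $G$ is bounded and measurable, vanishes outside a finite interval $[A,B]$, and $\int_A^BG(u)\,du=1$.

\NI$(A_3)$: $\int_A^Bu^jG(u)\,du=0$ for $1\le j\le k$.
\vsp

\NI For a bandwidth $\varphi_\epsilon>0$, the estimator of $S(x_t)$ is
\begin{equation}\label{est}
\widehat S_t=\frac1{\varphi_\epsilon}\int_0^TG\Big(\frac{\tau-t}{\varphi_\epsilon}\Big)\,dX_\tau .
\end{equation}
In all three theorems we assume $(A_1)(ii)$ and $(A_2)$, and we fix $0<c\le d<T$. The symbol $E_S$ displays the dependence of the expectation on the trend.

\vsp
\NI{\bf Theorem 3.1:} {\it If $\varphi_\epsilon\to0$ and $\epsilon^2/\varphi_\epsilon\to0$, then}
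\[
\lim_{\epsilon\to0}\ \sup_{S\in\Theta_0(L)}\ \sup_{c\le t\le d}E_S|\widehat S_t-S(x_t)|^2=0 .
\]

\NI{\bf Theorem 3.2:} {\it If $(A_3)$ holds and $\varphi_\epsilon=\epsilon^{2/(2k+3)}$, then}
\[
\limsup_{\epsilon\to0}\ \sup_{S\in\Theta_{k+1}(L)}\ \sup_{c\le t\le d}\epsilon^{-\frac{4(k+1)}{2k+3}}\,E_S|\widehat S_t-S(x_t)|^2<\infty .
\]

\NI{\bf Theorem 3.3:} {\it Under the hypotheses of Theorem 3.2, fix $S\in\Theta_{k+1}(L)$ and $t\in[c,d]$. Put
\begin{gather*}
\Delta_\epsilon=\epsilon^{-\frac{2(k+1)}{2k+3}}\big(\widehat S_t-S(x_t)\big),\qquad
m=\frac{J^{(k+1)}(t)}{(k+1)!}\int_A^BG(u)u^{k+1}\,du,\\
N_\epsilon=\epsilon^{-\frac1{2k+3}}\int_0^TG\Big(\frac{\tau-t}{\varphi_\epsilon}\Big)\sigma_1(\tau,X_\tau)\sigma_2(\tau,Y_\tau)\,dW_\tau .
\end{gather*}
Then
\begin{equation}\label{L2}
\lim_{\epsilon\to0}E_S|\Delta_\epsilon-m-N_\epsilon|^2=0 .
\end{equation}
Along any sequence $\epsilon\to0$, the variables $\Delta_\epsilon-m$ converge in law if and only if the $N_\epsilon$ do, and the limits coincide. The laws of $\Delta_\epsilon$ are tight as $\epsilon\to0$, and each of their limits has mean $m$.}

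\vsp
\NI{\bf Remarks 3.1:} These are Theorems 3.1--3.3 of Prakasa Rao (2024a). Theorem 3.2 is unchanged. In the other two, three points have been made precise.

(a) That paper describes $\Theta_0(L)$ in two ways: by the Lipschitz condition alone, and as the case $k=0$ of a uniformly bounded class. Our class contains the second one and, for suitable $M$, any given member of the first. Marie (2019) also bounds $|S(0)|$.

(b) The derivative in $m$ is printed there as $S^{(k+1)}(x_t)$. It must be understood as the time derivative $J^{(k+1)}(t)=\frac{d^{k+1}}{dt^{k+1}}S(x_t)$, which is how Prakasa Rao (2024b) writes it for a linear drift.

(c) The comparison with the centred variable $N_\epsilon$ is made after subtracting $m$. It is stated along sequences because the hypotheses do not force a limit law to exist.

\section{Proofs of Theorems}

Write $h=\varphi_\epsilon$ and $\|\xi\|=(E_S\xi^2)^{1/2}$. Take $\epsilon$ so small that $t+hu\in[0,T]$ for all $t\in[c,d]$ and $u\in[A,B]$. Inserting \eqref{split} in \eqref{est} gives
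\begin{equation}\label{dec}
\widehat S_t-S(x_t)=\beta_\epsilon+\epsilon h^{-1/2}N_\epsilon+\epsilon R_\epsilon,
\end{equation}
where
\begin{gather*}
\beta_\epsilon=\int_A^BG(u)\big(J(t+hu)-J(t)\big)\,du,\qquad
R_\epsilon=\int_A^BG(u)\,b_{t+hu}\,du,\\
N_\epsilon=h^{-1/2}\int_0^TG\Big(\frac{\tau-t}h\Big)\gamma_\tau\,dW_\tau .
\end{gather*}
For $h=\epsilon^{2/(2k+3)}$ this is the variable $N_\epsilon$ of Theorem 3.3. Lemma 2.1 holds uniformly on $\Theta_0(L)$. It also holds uniformly on $\Theta_{k+1}(L)$, whose members have a common Lipschitz constant by Lemma 2.2. So, on either class, Minkowski's inequality and the It\^o isometry give
\begin{equation}\label{RN}
\|R_\epsilon\|\le C,\qquad
\|N_\epsilon\|^2=\int_A^BG^2(u)\,E_S\gamma_{t+hu}^2\,du\le C,\qquad E_SN_\epsilon=0 .
\end{equation}

\vsp
\NI{\bf Proof of Theorem 3.1:} By Lemma 2.1, $|dx_t/dt|=|J(t)|\le C$. Hence $|J(s)-J(t)|\le L|x_s-x_t|\le C|s-t|$, and so $|\beta_\epsilon|\le Ch$. By \eqref{dec} and \eqref{RN},
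\[
\|\widehat S_t-S(x_t)\|\le C\,(h+\epsilon h^{-1/2}+\epsilon),
\]
which tends to zero. \hfill$\Box$

\vsp
\NI{\bf Proof of Theorem 3.2:} Expand $J(t+hu)-J(t)$ by Taylor's formula with integral remainder. The terms of degrees $1,\dots,k$ contribute nothing to $\beta_\epsilon$, by $(A_3)$. Thus $\beta_\epsilon=h^{k+1}m_\epsilon$, where
\[
m_\epsilon=\int_A^BG(u)u^{k+1}\int_0^1\frac{(1-v)^k}{k!}\,J^{(k+1)}(t+huv)\,dv\,du .
\]
Since $\epsilon=h^{k+3/2}$, dividing \eqref{dec} by $h^{k+1}$ yields
\begin{equation}\label{key}
\epsilon^{-\frac{2(k+1)}{2k+3}}\big(\widehat S_t-S(x_t)\big)=m_\epsilon+N_\epsilon+h^{1/2}R_\epsilon .
\end{equation}
By Lemma 2.2 and \eqref{RN}, each term on the right has norm at most $C$. \hfill$\Box$

\vsp
\NI{\bf Proof of Theorem 3.3:} The function $J^{(k+1)}$ is continuous, so $m_\epsilon\to m$. By \eqref{RN} and \eqref{key},
\[
\|\Delta_\epsilon-m-N_\epsilon\|\le|m_\epsilon-m|+Ch^{1/2}\to0 .
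\]
This is \eqref{L2}, and Slutsky's lemma gives the assertion about convergence in law. The variables $\Delta_\epsilon$ are bounded in $L^2$, hence tight and uniformly integrable. Every limit law therefore has mean $\lim E_S\Delta_\epsilon=m$. \hfill$\Box$

\vsp
\NI{\bf Remarks 4.1:} The following examples, which are not used in the proofs, justify the three points of Remarks 3.1. In each of them $k=0$, $x_0=0$ and $G$ is the indicator of $[0,1]$.

(a) Let $S$ be a constant $a$, and let $\sigma_1(t,y)=y$ and $\sigma_2=1$. Then $EX_\tau=a\tau$, so
\[
E|\widehat S_t-a|^2=\epsilon^2h^{-2}\int_t^{t+h}EX_\tau^2\,d\tau\ge\epsilon^2h^{-1}a^2t^2 .
\]
This is unbounded in $a$. Hence Theorem 3.1 is false without a common bound on $|S(0)|$.

(b) Let $S(y)=\sin y$ and $\sigma_1=\sigma_2=1$. Then $x_t=0$ and $J=0$, and $N_\epsilon$ is standard normal. By \eqref{L2}, the limit law of $\Delta_\epsilon$ is standard normal. The formula with the space derivative would give it the mean $S'(0)/2=1/2$.

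(c) Let $S=0$, $\sigma_1=1$ and $\sigma_2(s,y)=(2+\sin\log|s-t|)^{1/2}$ for $s\ne t$, with $\sigma_2(t,y)=1$. Then $\Delta_\epsilon=N_\epsilon$ is a centred normal variable with variance $2+(\sin\log h-\cos\log h)/2$, which has no limit as $\epsilon\to0$.

\vsp
\NI{\bf References}
\begin{description}
\item Freidlin, M.I. and Wentzell, A.D. (2012) {\it Random Perturbations of Dynamical Systems}, 3rd edition, Springer, Heidelberg.
\item Khasminskii, R. (2012) {\it Stochastic Stability of Differential Equations}, 2nd edition, Springer, Heidelberg.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K. and Zili, M. (2016) Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility, {\it Modern Stochastics: Theory and Applications}, {\bf 3}, 269--285.
\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
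\item Marie, N. (2019) Nonparametric estimation of the trend in reflected fractional SDE, arXiv:1907.09232.
\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of trend for stochastic differential equations driven by fractional Brownian motion, {\it Statistical Inference for Stochastic Processes}, {\bf 14}, 101--109.
\item Prakasa Rao, B.L.S. (2024a) Nonparametric estimation of trend for stochastic differential equations driven by multiplicative stochastic volatility, arXiv:2411.06865.
\item Prakasa Rao, B.L.S. (2024b) Nonparametric estimation of linear multiplier for SDEs driven by generalized stochastic volatility, arXiv:2412.00005.
\end{description}

\end{document}
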